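\documentclass[11pt, onecolumn]{article}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\set}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{{\bm x}}
\newcommand{\z}{{\bm z}}
\newcommand{\bPhi}{{\bm \Phi}}
\newcommand{\T}{{\rm T}}

\begin{document}

\title{A Half-Angle Proof of the Canonical Angle Preserving Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relative position of two subspaces is recorded by their canonical angles.
Jiao, Li, and Gu showed that a random matrix with the Johnson-Lindenstrauss (JL)
property and $O(\varepsilon^{-2}\max\{d,\log L\})$ rows preserves every canonical
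angle among $L$ subspaces of dimension at most $d$, up to a factor of
$1\pm\varepsilon$. In this paper, we give a short and self-contained proof of their
theorem, with explicit constants. We write the tangent of half of each canonical
angle as a min-max value of the ratio $\|\x_1-\x_2\|/\|\x_1+\x_2\|$. A linear map
that nearly preserves lengths nearly preserves this ratio, so small and large
angles are handled in a single step. The argument also shows that a linear map with
condition number $\kappa$ changes each canonical angle by a factor of at most
$\kappa$, which is sharp.
\end{abstract}

\section{Introduction}

High-dimensional data often lie near a few low-dimensional linear subspaces, a
situation known as the Union of Subspaces (UoS) model. How well such data can be
clustered or classified depends on how the subspaces are placed relative to each
other \citep{SC2012}. Before compressing the data to save computation, one
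therefore wants to know that this placement will survive.

\citet{JLG2019} gave such a guarantee for every random projection with the
Johnson-Lindenstrauss (JL) property. Their main theorem, the \emph{Canonical Angle
Preserving} (CAP) property, says that each canonical angle incurs only a small
relative error. They used it to justify compressed versions of subspace
visualization, detection, and clustering. The purpose of this paper is to prove the
same theorem by a much shorter argument.

\subsection{Random Projection and Subspace Structure}

Guarantees for random projection start with \citet{JL1984}, who showed that
$O(\varepsilon^{-2}\log L)$ dimensions suffice to keep the distances among $L$
points within a factor of $1\pm\varepsilon$. With $O(\varepsilon^{-2}d)$ dimensions
one can likewise keep the length of every vector in a $d$-dimensional subspace. A
map that does so is called a subspace embedding, see \citet{Sarlos2006} and
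\citet{BDDW2008}.

Later work turned from vectors to pairs of subspaces. \citet{LG2018} and
\citet{LLG2018} treated the affinity and the projection Frobenius-norm distance
under Gaussian projection, and \citet{XLG2019} covered all matrices with the JL
property. Both quantities are aggregates of the canonical angles. The CAP property
controls the angles one by one.

\subsection{Canonical Angles and Half Angles}

Canonical angles go back to \citet{Jordan1875}, and are usually estimated through
their cosines or their sines. Neither function suits the present problem on the
whole of $[0,\pi/2]$. The cosine is flat at $0$ and the sine is flat at $\pi/2$,
and at a flat point an error $\varepsilon$ in the function allows an error of order
$\sqrt{\varepsilon}$ in the angle. For this reason \citet{JLG2019} estimate both.

The function $\tan(\theta/2)$ has no flat point. Moreover, two nonzero vectors of
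equal length at angle $\theta$ span a rhombus, whose diagonals satisfy
\begin{equation}\label{eq-rhombus}
\tan\frac{\theta}{2}=\frac{\|\x_1-\x_2\|}{\|\x_1+\x_2\|}.
\end{equation}
A subspace embedding barely changes the right-hand side. However, it does not keep
the two lengths equal, so \eqref{eq-rhombus} need not hold for the images. Our
observation is that no normalization is required. If the pair $(\x_1,\x_2)$ ranges
freely over the \emph{product} of two subspaces, then the $k$-th min-max value of
this ratio is exactly $\tan(\theta_k/2)$.

\subsection{Contributions}

We prove the CAP property with the hypothesis, the order of the reduced dimension,
and the exponential failure probability of \citet[Theorem~2]{JLG2019}. Apart from
the singular value decomposition (SVD), the only result we quote is the
Courant-Fischer theorem. The proof does not follow principal vectors or orthogonal
projections through the random map, and it has no case distinction on the size of
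the angles. Its geometric part is a sharp deterministic inequality, which extends
the generalized Wielandt inequality from two lines to all canonical angles between
two subspaces.

\subsection{Organization and Notations}

Section~\ref{sec:preliminary} collects the definitions. Section~\ref{sec:result}
states the results and compares the argument with earlier ones.
Section~\ref{sec:proof} contains the whole proof, and Section~\ref{sec:conclusion}
concludes.

We write matrices and vectors in bold and subspaces in calligraphic letters. The
symbol $\|\cdot\|$ stands for the Euclidean norm of a vector or the spectral norm
of a matrix, and $\sigma_k(\cdot)$ and $\lambda_k(\cdot)$ stand for the $k$-th
largest singular value and eigenvalue. The product $\set X_1\times\set X_2$ is the
space of pairs $(\x_1,\x_2)$ with $\x_l\in\set X_l$. Unlike the sum
$\set X_1+\set X_2$, it has dimension $\dim\set X_1+\dim\set X_2$ even when the
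subspaces intersect nontrivially. Logarithms are natural.

\section{Preliminary}
\label{sec:preliminary}

We use the standard description of canonical angles by singular values, which
agrees with Jordan's recursive definition.

\begin{definition}\citep{BG1973}\label{def-angle}
Let $\set X_1,\set X_2$ be subspaces of a Euclidean space with dimensions
$1\le d_1\le d_2$, and let the columns of ${\bm U}_l$ form an orthonormal basis of
$\set X_l$. The canonical angles $0\le\theta_1\le\cdots\le\theta_{d_1}\le\pi/2$
between the two subspaces are given by
$$
\cos\theta_k=\sigma_k({\bm U}_1^\T{\bm U}_2),\quad 1\le k\le d_1.
$$
\end{definition}

The Courant-Fischer theorem will be applied in the following form.

\begin{lemma}\citep[Section~4.2]{HJ2013}\label{lemma-CF}
For a symmetric matrix ${\bm A}\in\R^{m\times m}$ and $1\le k\le m$,
$$
\lambda_k({\bm A})=\max_{\dim\set S=k}\ \min_{\z\in\set S\setminus\{\bm 0\}}
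\frac{\z^\T{\bm A}\z}{\|\z\|^2},
$$
where $\set S$ ranges over the linear subspaces of $\R^m$.
\end{lemma}

Our only assumption on the random matrix concerns one vector at a time.

\begin{definition}\citep{FR2013,JLG2019}\label{def-JL}
A random matrix $\bPhi\in\R^{n\times N}$ has the JL property with constant $c>0$ if
$$
\mathbb P\left(\left|\|\bPhi\x\|^2-\|\x\|^2\right|>t\|\x\|^2\right)
\le 2{\rm e}^{-ct^2n},\quad \forall \x\in\R^N,\ \forall t\in(0,1/2).
$$
\end{definition}

\section{Canonical Angle Preserving Property of JL Random Projection}
\label{sec:result}

This section states the CAP property and the deterministic inequality behind it,
and then traces the origin of each ingredient.

\subsection{Main Result}

The following is Theorem~2 of \citet{JLG2019}, with the constants made explicit and
the range of $\varepsilon$ enlarged from $(0,1/2)$ to $(0,1)$.

\begin{theorem}\label{theorem-CAP}
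Let $\bPhi\in\R^{n\times N}$ have the JL property with constant $c$, and put
$c_1:=160/c$ and $c_2:=c/32$. Let $\set X_1,\cdots,\set X_L\subset\R^N$ be subspaces
with dimensions $1\le d_l\le d$, and let $\set Y_l:=\bPhi\set X_l$. Write
$\theta_k^{i,j}$ for the $k$-th canonical angle between $\set X_i$ and $\set X_j$,
and $\psi_k^{i,j}$ for that between $\set Y_i$ and $\set Y_j$. If
$\varepsilon\in(0,1)$ and $n>c_1\varepsilon^{-2}\max\{d,\log L\}$, then with
probability at least $1-{\rm e}^{-c_2\varepsilon^2n}$ we have $\dim\set Y_l=d_l$
for every $l$, and
\begin{equation}\label{eq-CAP}
(1-\varepsilon)\theta_k^{i,j}\le\psi_k^{i,j}\le(1+\varepsilon)\theta_k^{i,j}
\end{equation}
simultaneously for all $1\le i,j\le L$ and $1\le k\le\min\{d_i,d_j\}$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

\begin{remark}
\citet{JLG2019} regard $c$ as fixed and call $c_1,c_2$ universal. The dependence on
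$c$ cannot be removed, since even the zero matrix satisfies Definition~\ref{def-JL}
with $c=1/n$. The equality $\dim\set Y_l=d_l$ is a standing assumption in their
paper and is part of the conclusion here.
\end{remark}

Randomness serves only to make $\bPhi$ well conditioned on each sum
$\set X_i+\set X_j$. The rest is the following statement about a fixed matrix.

\begin{theorem}\label{theorem-det}
Let $\set X_1,\set X_2\subset\R^N$ be subspaces with dimensions $1\le d_1\le d_2$.
Suppose that $\bPhi\in\R^{n\times N}$ and $0<a\le b$ satisfy
\begin{equation}\label{eq-embedding}
a\|\x\|\le\|\bPhi\x\|\le b\|\x\|,\quad\forall\x\in\set X_1+\set X_2,
\end{equation}
and put $\kappa:=b/a$. Then $\set Y_l:=\bPhi\set X_l$ has dimension $d_l$ for
$l=1,2$. For $1\le k\le d_1$, the canonical angles $\theta_k$ between
$\set X_1,\set X_2$ and $\psi_k$ between $\set Y_1,\set Y_2$ satisfy
\begin{equation}\label{eq-tan}
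\kappa^{-1}\tan\frac{\theta_k}{2}\le\tan\frac{\psi_k}{2}
\le\kappa\tan\frac{\theta_k}{2},
\end{equation}
and consequently
\begin{equation}\label{eq-angle}
\kappa^{-1}\theta_k\le\psi_k\le\kappa\theta_k.
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{subsec:det}.
\end{proof}

\begin{remark}
The factor $\kappa$ is best possible. Take the two lines in $\R^2$ spanned by
$(\cos(\theta/2),\pm\sin(\theta/2))$, where $0<\theta\le2\arctan(1/\kappa)$, and
take $\bPhi={\rm diag}(1,\kappa)$. Then $\tan(\psi/2)=\kappa\tan(\theta/2)$, and
$\psi/\theta\to\kappa$ as $\theta\to0$. Applying $\bPhi^{-1}$ to the image lines
shows that the lower bounds are sharp as well.
\end{remark}

\subsection{Related Works}

The one earlier proof of Theorem~\ref{theorem-CAP} that we know is the original. It
uses a min-max argument to bracket $\sin\psi_k$ by the sines of extreme angles of
two auxiliary subspaces. Each side is then estimated on a net, with the help of a
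lemma of \citet{XLG2019} on the distance from a projected vector to a projected
subspace. To reach the rate $\varepsilon^{-2}$ for angles above $\pi/4$, the
argument is run again for cosines \citep[Section~5 and Appendix~B]{JLG2019}. We keep
the idea of using a min-max principle. Applying it on the product space makes the
auxiliary subspaces, the distance lemma, and the second pass unnecessary.

Several known results give parts of the conclusion.
\citet[Proposition~5.7]{ABSY2026} use a variational characterization to prove
$\kappa^{-1}\sin\theta_k\le\sin\psi_k\le\kappa\sin\theta_k$ for subspaces of equal
dimension. For $\kappa=1+\varepsilon$ this still permits $\theta_k=\pi/2$ and
$\psi_k=\pi/2-\sqrt\varepsilon$, so on its own it leads to $\varepsilon^{-4}$ in
place of $\varepsilon^{-2}$ in Theorem~\ref{theorem-CAP}. \citet{ABTZ2013} bound
the additive error of each cosine under a randomized Hadamard sketch, which gives
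no relative control of small angles. A proof assembled along these lines needs two
perturbation estimates and a case distinction, whereas
Lemma~\ref{lemma-half-angle} below covers all angles at once.

The closest deterministic result is the generalized Wielandt inequality
\citep{Wielandt1953,BH1960}. In the form given by \citet[Theorem~3.2]{LS2012}, it
is the case $d_1=d_2=1$ of \eqref{eq-tan}, and our choice of $\tan(\theta/2)$ comes
from there. Lin and Sinnamon prove it by diagonalizing two inner products on a
plane and differentiating an auxiliary function, and they use \eqref{eq-rhombus} to
verify the cases of equality. One could also reach Theorem~\ref{theorem-det} by
first proving that inequality and then adding a min-max argument for the $k$-th
angle. In our proof the min-max argument alone does both jobs, and the inequality
for lines comes out as a special case.

The remaining ingredients are also taken from earlier work. Canonical correlations
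\citep{Hotelling1936} are classically computed from a block eigenvalue problem, and
the block matrix below is the Jordan-Wielandt matrix \citep[Section~7.3]{HJ2013}.
Lemma~\ref{lemma-half-angle} is a change of variable in that description, and what
we add is its use for this problem. Embedding the sum of two subspaces appears in
\citet{WWS2016}, and the revised version of \citet{XLG2019} derives the
preservation of affinity deterministically from such an embedding. Finally,
Lemma~\ref{lemma-embedding} is standard up to constants and is usually proved with
a net \citep{BDDW2008,XLG2019}. To stay self-contained we prove it with one random
test vector, a device familiar from randomized norm estimation \citep{Dixon1983}.

\section{The Proof of Theorem~\ref{theorem-CAP}}
\label{sec:proof}

\subsection{A Min-Max Formula for $\tan(\theta_k/2)$}

The first step extends \eqref{eq-rhombus} to every canonical angle.

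\begin{lemma}\label{lemma-half-angle}
In the setting of Definition~\ref{def-angle}, for $1\le k\le d_1$,
\begin{equation}\label{eq-half-angle}
\tan\frac{\theta_k}{2}=\min_{\dim\set S=k}\
\max_{(\x_1,\x_2)\in\set S\setminus\{\bm 0\}}
\frac{\|\x_1-\x_2\|}{\|\x_1+\x_2\|},
\end{equation}
where $\set S$ ranges over the linear subspaces of $\set X_1\times\set X_2$, and
the ratio is read as $+\infty$ when $\x_1+\x_2=\bm 0$.
\end{lemma}

\begin{proof}
Take the SVD
${\bm C}:={\bm U}_1^\T{\bm U}_2=\sum_{r=1}^{d_1}\cos\theta_r\,{\bm p}_r{\bm q}_r^\T$,
and let
$$
{\bm A}:=\begin{bmatrix}\bm 0&{\bm C}\\ {\bm C}^\T&\bm 0\end{bmatrix}.
$$
The vectors $({\bm p}_r,\pm{\bm q}_r)$ are eigenvectors of ${\bm A}$ with
eigenvalues $\pm\cos\theta_r$, and ${\bm A}$ vanishes on their orthogonal
complement. Hence $\lambda_k({\bm A})=\cos\theta_k$. Identify
$(\z_1,\z_2)\in\R^{d_1+d_2}$ with
$(\x_1,\x_2)=({\bm U}_1\z_1,{\bm U}_2\z_2)\in\set X_1\times\set X_2$. Then
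Lemma~\ref{lemma-CF} reads
$$
\cos\theta_k=\max_{\dim\set S=k}\ \min_{(\x_1,\x_2)\in\set S\setminus\{\bm 0\}}
\frac{2\x_1^\T\x_2}{\|\x_1\|^2+\|\x_2\|^2}.
$$
Apply to both sides the decreasing map $t\mapsto\sqrt{(1-t)/(1+t)}$ from $[-1,1]$
onto $[0,+\infty]$. It exchanges maxima and minima, sends $\cos\theta_k$ to
$\tan(\theta_k/2)$, and sends the quotient to $\|\x_1-\x_2\|/\|\x_1+\x_2\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{theorem-det}}
\label{subsec:det}

By \eqref{eq-embedding}, $\bPhi$ is injective on $\set X_1+\set X_2$. Thus
$\dim\set Y_l=d_l$, and $(\x_1,\x_2)\mapsto(\bPhi\x_1,\bPhi\x_2)$ puts the
$k$-dimensional subspaces of $\set X_1\times\set X_2$ in bijection with those of
$\set Y_1\times\set Y_2$. Applying \eqref{eq-embedding} to $\x_1\pm\x_2$ gives, for
every nonzero pair,
$$
\kappa^{-1}\frac{\|\x_1-\x_2\|}{\|\x_1+\x_2\|}
\le\frac{\|\bPhi\x_1-\bPhi\x_2\|}{\|\bPhi\x_1+\bPhi\x_2\|}
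\le\kappa\frac{\|\x_1-\x_2\|}{\|\x_1+\x_2\|},
$$
where all three terms are $+\infty$ if $\x_1+\x_2=\bm 0$. Taking the min-max in
\eqref{eq-half-angle} yields \eqref{eq-tan}.

Since $\arctan$ is concave on $[0,\infty)$ and vanishes at $0$, we have
$\arctan(\kappa t)\le\kappa\arctan t$ for $t\ge0$. Therefore
$$
\frac{\psi_k}{2}\le\arctan\left(\kappa\tan\frac{\theta_k}{2}\right)
\le\kappa\,\frac{\theta_k}{2}.
$$
The same holds with $\theta_k$ and $\psi_k$ exchanged, which proves
\eqref{eq-angle}. \qed

\subsection{From One Vector to a Subspace}

It remains to obtain \eqref{eq-embedding} from the JL property.

\begin{lemma}\label{lemma-embedding}
Let $\bPhi\in\R^{n\times N}$ have the JL property with constant $c$, let
$\set W\subset\R^N$ be a subspace of dimension $m\ge1$, and let $\delta\in(0,1)$.
With probability at least $1-3^m{\rm e}^{-c\delta^2n/4}$,
\begin{equation}\label{eq-isometry}
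(1-\delta)\|\x\|^2\le\|\bPhi\x\|^2\le(1+\delta)\|\x\|^2,\quad\forall\x\in\set W.
\end{equation}
\end{lemma}

\begin{proof}
Let the columns of ${\bm U}$ form an orthonormal basis of $\set W$, and put
${\bm M}:={\bm U}^\T\bPhi^\T\bPhi{\bm U}-{\bm I}$. Then \eqref{eq-isometry} fails
exactly when $\|{\bm M}\|>\delta$. Draw $\z$ uniformly from the unit ball of
$\R^m$, independently of $\bPhi$, and let $E$ be the event
$|\z^\T{\bm M}\z|>\frac{\delta}{2}\|\z\|^2$. Conditioning on $\z$ and applying the
JL property to ${\bm U}\z$, we get $\mathbb P(E)\le2{\rm e}^{-c\delta^2n/4}$.

Now condition instead on a value of $\bPhi$ with $\|{\bm M}\|>\delta$, and let
${\bm v}$ be a unit eigenvector of ${\bm M}$ whose eigenvalue has modulus
$\|{\bm M}\|$. The two balls of radius $1/3$ centered at $\pm\frac23{\bm v}$ are
disjoint and lie in the unit ball, so $\z$ falls in their union with probability
$2\cdot3^{-m}$. In that case $\z\ne\bm 0$, and its angle $\alpha$ with the line
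$\R{\bm v}$ satisfies $\sin\alpha\le(1/3)/(2/3)=1/2$. The symmetric matrix
${\bm M}$ leaves this line and its orthogonal complement invariant, so
$$
|\z^\T{\bm M}\z|\ge\|{\bm M}\|\left(\cos^2\alpha-\sin^2\alpha\right)\|\z\|^2
>\frac{\delta}{2}\|\z\|^2,
$$
and $E$ occurs. Hence
$2\cdot3^{-m}\,\mathbb P(\|{\bm M}\|>\delta)\le\mathbb P(E)
\le2{\rm e}^{-c\delta^2n/4}$.
\end{proof}

\subsection{Proof of Theorem~\ref{theorem-CAP}}

Apply Lemma~\ref{lemma-embedding} with $\delta=\varepsilon/2$ to the sums
$\set X_i+\set X_j$, $1\le i,j\le L$, each of dimension at most $2d$. The assumption
on $n$ gives
$$
2\log L+d\log9\le5\max\{d,\log L\}<c\varepsilon^2n/32.
$$
Thus the probability that \eqref{eq-isometry} fails on at least one of the sums is
at most
$$
L^2\,9^d\,{\rm e}^{-c\varepsilon^2n/16}\le{\rm e}^{-c\varepsilon^2n/32}
={\rm e}^{-c_2\varepsilon^2n}.
$$
Outside this event, Theorem~\ref{theorem-det} applies to every pair with
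$$
\kappa^2=\frac{1+\varepsilon/2}{1-\varepsilon/2}
=1+\frac{2\varepsilon}{2-\varepsilon}\le(1+\varepsilon)^2.
$$
So all dimensions are preserved, and since $\kappa\le1+\varepsilon$ and
$\kappa^{-1}\ge1-\varepsilon$, inequality \eqref{eq-angle} gives \eqref{eq-CAP}.
\qed

\section{Conclusion}
\label{sec:conclusion}

We have derived the CAP property of \citet{JLG2019} from one formula, which
expresses $\tan(\theta_k/2)$ as a min-max value of a ratio of two lengths. By this
formula, canonical angles are distorted by no more than the condition number of the
map on the sum of the two subspaces. The JL property enters only in bounding that
condition number. Any other subspace embedding, random or deterministic, therefore
preserves canonical angles in the same way.

\begin{thebibliography}{99}

\bibitem[Alber et~al.(2026)]{ABSY2026}
C.~Alber, M.~Bachmayr, R.~Scheichl, and H.~Yang.
\newblock Efficient localised model reduction for multiscale PDEs via Grassmannian
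interpolation.
\newblock \emph{arXiv:2610.08657}, 2026.

\bibitem[Avron et~al.(2013)]{ABTZ2013}
H.~Avron, C.~Boutsidis, S.~Toledo, and A.~Zouzias.
\newblock Efficient dimensionality reduction for canonical correlation analysis.
\newblock In \emph{International Conference on Machine Learning}, pages 347--355,
2013.

\bibitem[Baraniuk et~al.(2008)]{BDDW2008}
R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin.
\newblock A simple proof of the restricted isometry property for random matrices.
\newblock \emph{Constructive Approximation}, 28(3):253--263, 2008.

\bibitem[Bauer and Householder(1960)]{BH1960}
F.~L. Bauer and A.~S. Householder.
\newblock Some inequalities involving the euclidean condition of a matrix.
\newblock \emph{Numerische Mathematik}, 2:308--311, 1960.

\bibitem[Bj\"orck and Golub(1973)]{BG1973}
\AA.~Bj\"orck and G.~H. Golub.
\newblock Numerical methods for computing angles between linear subspaces.
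\newblock \emph{Mathematics of Computation}, 27:579--594, 1973.

\bibitem[Dixon(1983)]{Dixon1983}
J.~D. Dixon.
\newblock Estimating extremal eigenvalues and condition numbers of matrices.
\newblock \emph{SIAM Journal on Numerical Analysis}, 20(4):812--814, 1983.

\bibitem[Foucart and Rauhut(2013)]{FR2013}
S.~Foucart and H.~Rauhut.
\newblock \emph{A Mathematical Introduction to Compressive Sensing}.
\newblock Birkh\"auser, 2013.

\bibitem[Horn and Johnson(2013)]{HJ2013}
R.~A. Horn and C.~R. Johnson.
\newblock \emph{Matrix Analysis}.
\newblock Cambridge University Press, second edition, 2013.

\bibitem[Hotelling(1936)]{Hotelling1936}
H.~Hotelling.
\newblock Relations between two sets of variates.
\newblock \emph{Biometrika}, 28:321--377, 1936.

\bibitem[Jiao et~al.(2019)]{JLG2019}
Y.~Jiao, G.~Li, and Y.~Gu.
\newblock Compressed subspace learning based on canonical angle preserving property.
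\newblock \emph{arXiv:1907.06166}, 2019.

\bibitem[Johnson and Lindenstrauss(1984)]{JL1984}
W.~B. Johnson and J.~Lindenstrauss.
\newblock Extensions of Lipschitz mappings into a Hilbert space.
\newblock \emph{Contemporary Mathematics}, 26:189--206, 1984.

\bibitem[Jordan(1875)]{Jordan1875}
C.~Jordan.
\newblock Essai sur la g\'eom\'etrie \`a $n$ dimensions.
\newblock \emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 3:103--174,
1875.

\bibitem[Li and Gu(2018)]{LG2018}
G.~Li and Y.~Gu.
\newblock Restricted isometry property of Gaussian random projection for finite set
of subspaces.
\newblock \emph{IEEE Transactions on Signal Processing}, 66(7):1705--1720, 2018.

\bibitem[Li et~al.(2018)]{LLG2018}
G.~Li, Q.~Liu, and Y.~Gu.
\newblock Rigorous restricted isometry property of low-dimensional subspaces.
\newblock \emph{arXiv:1801.10058}, 2018.

\bibitem[Lin and Sinnamon(2012)]{LS2012}
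M.~Lin and G.~Sinnamon.
\newblock The generalized Wielandt inequality in inner product spaces.
\newblock \emph{arXiv:1201.6294}, 2012.

\bibitem[Sarl\'os(2006)]{Sarlos2006}
T.~Sarl\'os.
\newblock Improved approximation algorithms for large matrices via random
projections.
\newblock In \emph{IEEE Symposium on Foundations of Computer Science}, pages
143--152, 2006.

\bibitem[Soltanolkotabi and Cand\`es(2012)]{SC2012}
M.~Soltanolkotabi and E.~J. Cand\`es.
\newblock A geometric analysis of subspace clustering with outliers.
\newblock \emph{The Annals of Statistics}, 40(4):2195--2238, 2012.

\bibitem[Wang et~al.(2016)]{WWS2016}
Y.~Wang, Y.-X. Wang, and A.~Singh.
\newblock A theoretical analysis of noisy sparse subspace clustering on
dimensionality-reduced data.
\newblock \emph{arXiv:1610.07650}, 2016.

\bibitem[Wielandt(1953)]{Wielandt1953}
H.~Wielandt.
\newblock Inclusion theorems for eigenvalues.
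\newblock \emph{National Bureau of Standards Applied Mathematics Series},
29:75--78, 1953.

\bibitem[Xu et~al.(2019)]{XLG2019}
X.~Xu, G.~Li, and Y.~Gu.
\newblock Unraveling the veil of subspace RIP through near-isometry on subspaces.
\newblock \emph{arXiv:1905.09608}, 2019.
\newblock Earlier version titled ``Johnson-Lindenstrauss property implies subspace
restricted isometry property''.

\end{thebibliography}

\end{document}
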